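# The Dice May Remember: Minimax Regret of 𝒳-Armed Bandits Beyond a Finite Mixing Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study online optimization with bandit feedback when each reward may depend on the whole past. We ask how much dependence a learner can tolerate, and at what price.

Let $\mathcal X$ be a space of arms. At step $t$ the learner pulls $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$. The mean-payoff $f(x)$ is the long-run expected average reward of pulling $x$ repeatedly. With $f_{\sup}=\sup_x f(x)$, the regret is

$$\mathcal R_n=nf_{\sup}-\sum_{t=1}^nY_t .$$

For i.i.d. rewards, the zooming algorithm (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011) have regret $\widetilde O(n^{(d+1)/(d+2)})$, where $d$ is the zooming or near-optimality dimension. Potfer and Perchet (2026) give instance-dependent refinements. The HCT algorithm (Anonymous; Azar et al., 2014) achieves $O((\log n)^{1/(d+2)}n^{(d+1)/(d+2)})$ for dependent rewards. It requires that the expected total reward of $m$ consecutive pulls of $x$ stay within a known constant $\tau$ of $mf(x)$, whatever the history. Slower mixing has been studied with finitely many arms. In particular, Zadorozhnyi et al. (2019) bound the pseudo-regret for stationary restless arms with polynomial mixing rates, up to logarithmic factors.

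Here we replace $\tau$ by an arbitrary concave sublinear function $b(m)$, called the *mixing profile*. We introduce the *Ranked Confidence Tree* (RCT) algorithm. Like HCT, it explores a covering tree optimistically and pulls arms in long runs. Its confidence widths depend polynomially on the order in which nodes are created. This removes the logarithmic factor and protects the algorithm when the dependence is underestimated.

Assuming that $f$ has known smoothness around its maximum, we prove the following.

- **The minimax expected regret is determined for every profile**, up to constants that depend on neither $b$ nor $n$ (Theorems 1 and 2). RCT attains it when $b$ is known.
- **The i.i.d. rate $n^{(d+1)/(d+2)}$ is attainable if and only if $\sum_m b(m)m^{-3/2}<\infty$** (Corollary 3). This is the uniform version of the condition of Maxwell and Woodroofe (2000) for the central limit theorem.
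- **Whenever that rate is attainable, RCT attains it with no knowledge of $b$ or $d$.** The constant then depends on $b$.

For example, RCT has regret $O(n^{(d+1)/(d+2)})$ when $b(m)=m^{0.49}$. This is smaller than the bound for HCT, in a setting where $\tau$ is infinite. The main technical step is the lower bound. It uses a bounded process in which small biases at all time scales reinforce one another against every estimator of the mean.

## 2 Background

We state the two assumptions and compare them with those of HCT.

### 2.1 Statistical Assumption

A *profile* is a concave nondecreasing function $b:[0,\infty)\to[0,\infty)$ with $b(m)\le m$ and $b(m)/m\to0$. Let $\mathcal H_s$ be the history up to time $s$, including the learner's randomization.

**Assumption 1 (Mixing profile).** *Under any strategy, if an arm $x$ chosen from $\mathcal H_s$ is pulled at times $s+1,\dots,s+m$, then almost surely*

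$$\Big|\mathbb E\Big[\sum_{t=s+1}^{s+m}(Y_t-f(x))\,\Big|\,\mathcal H_s\Big]\Big|\le b(m).$$

The assumption of HCT is the case $b(m)=\min(m,\tau)$, and i.i.d. rewards satisfy the case $b=0$. Any $o(m)$ bound can be turned into a profile by capping it at $m$ and taking the least concave majorant.

For $m\in\mathbb D=\{1,2,4,\dots\}$ define

$$\sigma_b(m)=1+\sum_{j\ge0:\,2^j\le m}2^{-j/2}b(2^j),\qquad w_b(m)=\frac{\sigma_b(m)}{\sqrt m}.$$

The function $\sigma_b$ is nondecreasing. Also $b(m)\le mw_b(m)$, $w_b(1)\le2$ and $w_b(m)\to0$. We will see that $w_b(m)$ is the accuracy with which $m$ consecutive pulls reveal $f(x)$.

### 2.2 Geometrical Assumptions

The learner is given an infinite binary covering tree. Each node $v$ has a nonempty measurable cell $\mathcal P_v$ and a representative arm $x_v\in\mathcal P_v$. The root cell is $\mathcal X$, and each cell is the disjoint union of the cells of its two children. We use the tree form of the smoothness assumption, following Grill et al. (2015).

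**Assumption 2 (Local smoothness and dimension).** *There are $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $d\ge0$ such that:*

*(a) along some infinite path $v_0^*,v_1^*,\dots$ from the root, $f\ge f_{\sup}-\nu\rho^h$ on the cell of $v_h^*$;*

*(b) for each $h$, at most $C\rho^{-dh}$ cells of depth $h$ meet the set $\{f\ge f_{\sup}-\nu\rho^h\}$.*

This follows, with $\nu=\nu_1$, from the geometrical assumptions in the HCT abstract. There, cells have diameter at most $\nu_1\rho^h$ and contain disjoint balls of radius $\nu_2\rho^h$, and $f$ is weakly Lipschitz.[^1] For (a), follow cells on which the supremum of $f$ is $f_{\sup}$. For (b), every counted cell consists of $2\nu_1\rho^h$-optimal arms. The count is therefore at most the packing number that defines the near-optimality dimension.

Part (b) always holds with $d=d_{\max}:=\log2/\log(1/\rho)$, so only $d\le d_{\max}$ is of interest.

[^1]: We read the displayed condition there as that of Bubeck et al. (2011): $f_{\sup}-f(y)\le f_{\sup}-f(x)+\max\{f_{\sup}-f(x),l(x,y)\}$. If the dimension is defined by a limit superior, $d$ stands for any exponent at which the packing bound holds with a finite constant.

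## 3 Algorithm

RCT takes as input $n$, $\nu$, $\rho$ and a tuning profile $b_0$. It does not use $C$ or $d$. Set

$$\varepsilon_h=\max(\nu,2)\rho^h,\qquad m_h=\min\{m\in\mathbb D:w_{b_0}(m)\le\varepsilon_h\}.$$

Then $m_0=1$ and $m_h$ is nondecreasing. The *rank* $k_v$ of a node $v$ of depth $h$ is its position, in order of creation, among the nodes of that depth. The node receives an exploration budget and an expansion length:

$$\Lambda_v=\Big(\frac{2nm_h^2}{k_v}\Big)^{1/3},\qquad L_v=\min\{\ell\in\mathbb D:\ell\ge\max(2\Lambda_v,m_{h+1})\}.$$

The arm $x_v$ is pulled in *runs* of lengths $1,2,4,\dots,L_v$. Its index is $+\infty$ before the first run. After a run of length $\ell$ with average reward $\widehat\mu$, the index becomes

$$U_v=\widehat\mu+3\varepsilon_h+\varepsilon_h\Lambda_v/\ell. \tag{1}$$

The tree initially consists of the root, and the following phase is repeated.

> **Algorithm 1: A phase of RCT**
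>
> 1. Select a leaf $v$ with the largest index.
> 2. Let $\ell=1$ if $v$ is new, and twice the length of its previous run otherwise.
> 3. Pull $x_v$ for $\ell$ consecutive steps, halting if the horizon is reached.
> 4. Update $U_v$ by (1).
> 5. If $\ell=L_v$, add the two children of $v$ to the tree.

Doubling runs and delayed expansion come from HCT. Calibrating confidence by the horizon divided by the number of competitors is the idea of MOSS (Audibert and Bubeck, 2009). Simchi-Levi et al. (2022) use polynomial bonuses to withstand a misspecified noise level.

### 3.1 Main Result

Define

$$r_n(b,d)=\min_{m\in\mathbb D,\ m\le n}\ \max\big\{w_b(m),\,(m/n)^{1/d}\big\},$$

where the second term is omitted if $d=0$. Note that $0<r_n\le2$.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. For every $n\ge1$, RCT tuned with $b_0=b$ satisfies*

$$\mathbb E\mathcal R_n\le c\,n\,r_n(b,d),$$

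*where $c$ depends only on $\nu,\rho,C,d$. More generally, suppose that $\Gamma\in\mathbb D$ and $w_b(\Gamma m)\le w_{b_0}(m)$ for all $m\in\mathbb D$. Then RCT tuned with $b_0$ satisfies $\mathbb E\mathcal R_n\le c\,n\,r_n(b_0,d)$, where $c$ now also depends on $\Gamma$.*

**Theorem 2 (Lower bound).** *There are $C_0,c'>0$, depending only on $\nu$ and $\rho$, with the following property. Fix any covering tree, $C\ge C_0$, $d\in[0,d_{\max}]$, a profile $b$ and $n\ge1$. For every strategy, even one that knows all of these, some environment satisfying Assumptions 1 and 2 has*

$$\mathbb E\mathcal R_n\ge c'\,n\,r_n(b,d).$$

**Corollary 3 (The range of the i.i.d. rate).** *Fix $\nu,\rho,C,d,b$ and a tree as in Theorem 2. The following are equivalent.*

1. *$\sum_{m\ge1}b(m)m^{-3/2}<\infty$.*
2. *The minimax expected regret under Assumptions 1 and 2 is $O(n^{(d+1)/(d+2)})$.*
3. *RCT tuned with $b_0=0$ has worst-case expected regret $O(n^{(d+1)/(d+2)})$ under Assumptions 1 and 2.*

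The proofs are in Appendices A–C. Evaluating $r_n$ gives the following minimax rates. The first row is uniform in $\tau$. The other rows describe a fixed profile by its order at infinity.

| $b(m)$ | Order of the minimax regret |
|---|---|
| $\min(m,\tau)$, $1\le\tau\le n$ | $\tau^{1/(d+2)}\,n^{(d+1)/(d+2)}$ |
| $m^\alpha$, $0\le\alpha<1/2$ | $n^{(d+1)/(d+2)}$ |
| $\sqrt m/\log m$ | $(\log\log n)^{2/(d+2)}\,n^{(d+1)/(d+2)}$ |
| $\sqrt m$ | $(\log n)^{2/(d+2)}\,n^{(d+1)/(d+2)}$ |
| $m^\alpha$, $1/2<\alpha<1$ | $n^{1-(1-\alpha)/(1+d(1-\alpha))}$ |
| $m/\log m$ | $n/\log n$ |

## 4 Discussion

**The role of the Maxwell–Woodroofe sum.** Peligrad and Utev (2005) and Peligrad et al. (2007) showed that sums like $\sigma_b$ control the partial sums of stationary sequences. Zadorozhnyi et al. (2019) used this in bandits, and our Lemma 4 is a nonstationary version of it. Peligrad and Utev also showed, by a Markov chain example, that the $L^2$ condition is optimal for stochastic boundedness of normalized sums. A regret lower bound needs more, since it must defeat every estimator while respecting a prescribed almost-sure profile. Lemma 6 does this, and we are not aware of an earlier result of that kind.

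**Unknown horizon.** Restarting RCT with horizons $1,2,4,\dots$ preserves Theorem 1. Assumption 1 holds after any history, and the proof also covers an interrupted epoch. The epoch bounds sum geometrically, because $r_n$ is nonincreasing and $r_{N/2^i}\le2^{1+i/2}r_N$ for $N\in\mathbb D$ and $2^i\le N$. To see the last inequality, let $m$ attain $r_N$. If $m\ge2^i$, use $m/2^i$ in the definition of $r_{N/2^i}$. Otherwise $2^{i/2}r_N\ge1$.

**Unknown smoothness and profile.** As for HCT, the smoothness parameters must be known. When the series in Corollary 3 converges, no knowledge of $b$ is needed, but we do not claim that the resulting constant has the best dependence on $b$. When it diverges, our optimal guarantee requires a tuning profile of the right order.

## References

Anonymous. "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

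Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*. arXiv:1402.0562.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695.

Grill, J.-B., Valko, M., and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. In *NIPS*.

Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *STOC*, pages 681–690.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, 28:713–724.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 33:798–815.

Peligrad, M., Utev, S., and Wu, W. B. (2007). A maximal $\mathbb L_p$-inequality for stationary sequences and its applications. *Proceedings of the AMS*, 135:541–550.

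Potfer, M. and Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

Simchi-Levi, D., Zheng, Z., and Zhu, F. (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

Zadorozhnyi, O., Blanchard, G., and Carpentier, A. (2019). Restless dependent bandits with fading memory. arXiv:1906.10454.

## Appendix A: Proof of Theorem 1

We prove the general statement, of which the first is the case $\Gamma=1$. Write $r=r_n(b_0,d)$ and $\Delta_v=f_{\sup}-f(x_v)$. The symbol $\lesssim$ hides constants depending only on $\nu,\rho,C,d,\Gamma$. In any expression involving a node $v$, $h$ denotes its depth.

### A.1 Concentration

**Lemma 4.** *Let $D=\sum(Y_t-f(x))$ over $m\in\mathbb D$ consecutive pulls of $x$. If $s\ge mw_b(m)$, then $\mathbb Ee^{\pm D/s}\le e$, conditionally on the history before these pulls.*

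*Proof.* For a dyadic subinterval $I$ of the run, let $D_I$ be the sum over $I$. Let $\mathbb E_I$ denote expectation given the history just before $I$, and put $\beta_I=\mathbb E_ID_I$. Then $|\beta_I|\le b(|I|)$. If $I'$ and $I''$ are the two halves of $I$, then

$$D_I-\beta_I=(D_{I'}-\beta_{I'})+(D_{I''}-\beta_{I''})+(\beta_{I''}-\mathbb E_I\beta_{I''}).$$

Iterating gives $D=\beta+M+\sum_{2^j<m}M_j$, where $|\beta|\le b(m)$. Here $M$ is a sum of $m$ martingale differences of conditional range at most 1. Each $M_j$ is a sum of $m/2^{j+1}$ martingale differences of conditional range at most $2b(2^j)$.

By Hoeffding's lemma, $M$ and $M_j$ are sub-Gaussian with parameters $\sqrt m$ and $\sqrt m\,2^{-j/2}b(2^j)$. By Hölder's inequality these parameters add, and their total $s'$ is at most $s-b(m)$. Hence

$$\mathbb Ee^{\pm D/s}\le\exp\big(b(m)/s+s'^2/(2s^2)\big)\le e.\qquad\square$$

Let $N_h$ be the number of nodes of depth $h$ ever created. For $h\ge1$, each pair of them is created by a separate run of length at least $m_h$. Together with $m_0=1$, this gives, for all $h$,

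$$N_hm_h\le2n,\qquad\text{and hence}\qquad\Lambda_v\ge m_h. \tag{2}$$

Let $D_{v,\ell}$ be the sum of $Y_t-f(x_v)$ over the run of $v$ of length $\ell$. Define

$$W_v^\pm=\sum_\ell\frac{\big(\pm D_{v,\ell}-\varepsilon_h(2\ell+\Lambda_v)\big)_+}{\min(\ell,\Gamma m_h)},$$

where the sum is over the completed runs of $v$. If $v$ is never created, $W_v^\pm=0$.

**Lemma 5.** *Conditionally on the history at the creation of $v$,*

$$\mathbb EW_v^\pm\le3\Gamma^3\varepsilon_h\,\frac{k_vm_h}{2n}\le3\Gamma^3\varepsilon_h .$$

*Proof.* Put $\bar m=\Gamma m_h$, $s=\bar m\varepsilon_h$, $u=\ell/\bar m$ and $\lambda=\Lambda_v/\bar m$. By hypothesis $w_b(\bar m)\le\varepsilon_h$. When a run starts, it is known whether it will be completed, so Lemma 4 applies to it. We use $z_+\le ae^{z/a-1}$ for $a>0$, and $e^{-z}\le2z^{-3}$ for $z>0$.

If $u\ge1$, apply Lemma 4 to $u$ successive blocks to get $\mathbb Ee^{\pm D_{v,\ell}/s}\le e^u$. Taking $a=s$, the corresponding term of $W_v^\pm$ has expectation at most $\varepsilon_he^{-u-1-\lambda}$. These bounds sum to at most $\varepsilon_h\lambda^{-3}$.

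If $u<1$, monotonicity of $\sigma_b$ gives $\ell w_b(\ell)\le s\sqrt u$. Taking $a=s\sqrt u$, the term has expectation at most

$$\varepsilon_hu^{-1/2}e^{-\lambda/\sqrt u}\le2\varepsilon_hu\lambda^{-3}.$$

These bounds sum to at most $2\varepsilon_h\lambda^{-3}$. Finally $\lambda^{-3}=\Gamma^3k_vm_h/(2n)$, and (2) gives the last inequality. $\square$

### A.2 The regret bound

**Step 1: Optimism.** Let $Z_h=W^-_{v_h^*}$, $Z_{<h}=\sum_{j<h}Z_j$ and $Z=\sum_hZ_h$. By (1) and Assumption 2(a), the index of $v_h^*$ is always at least $f_{\sup}-Z_h$. Some leaf always lies on the optimal path. Therefore:

- every selected leaf has index at least $f_{\sup}-Z$;
- up to and including the phase that creates $v_h^*$, every selected leaf has index at least $f_{\sup}-Z_{<h}$.

**Step 2: Few nodes are regular.** Say that $v$ *passes* if it is expanded and its index after the run of length $L_v/2$ was at least $f_{\sup}-\varepsilon_h$. A created node is *regular* if all its strict ancestors pass. This is determined at its creation. Let $N_h'$ be the number of regular nodes of depth $h$.

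Since $L_v/2\ge\Lambda_v$, the index just mentioned is at most $f(x_v)+7\varepsilon_h+W_v^+$. So passing implies $W_v^+\ge\Delta_v-8\varepsilon_h$. Put $\kappa=8+18\Gamma^3$. By Lemma 5 and Markov's inequality, a node with $\Delta_v>\kappa\varepsilon_h$ passes with conditional probability at most $1/6$.

Let $p$ be the least integer with $\kappa\varepsilon_0\rho^p\le\nu$, and let $C'=2^pC$. At most $C'\rho^{-dh}$ nodes of depth $h$ have $\Delta_v\le\kappa\varepsilon_h$. This is trivial if $h<p$, and otherwise follows from Assumption 2(b) at depth $h-p$. Thus

$$\mathbb EN'_{h+1}\le2C'\rho^{-dh}+\tfrac13\mathbb EN'_h,\qquad\text{so}\qquad\mathbb EN_h'\le3C'\rho^{-dh}.$$

Define

$$q_h=\min(1,N_hm_{h+1}/n),\qquad Q=\sum_h\varepsilon_hq_h^{2/3},$$

and define $q_h'$ and $Q'$ in the same way from $N_h'$. We show that $\mathbb EQ'\lesssim r$.

Let $H$ be the largest integer with $\varepsilon_H\ge r$, so that $\varepsilon_H<r/\rho$. If $m$ attains the minimum defining $r$, then

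$$m_H\le m\le nr^d\le n\varepsilon_0^d\rho^{dH}.$$

For $j\le H$ we also have $m_j\varepsilon_j^2\le\varepsilon_0^2\,m_H\varepsilon_H^2$. If $m_j=1$, this holds because $m_H\varepsilon_H^2\ge1$. Otherwise, minimality of $m_j$ gives

$$m_j\varepsilon_j^2/2<\sigma_{b_0}(m_j/2)^2\le\sigma_{b_0}(m_H)^2\le m_H\varepsilon_H^2,$$

and $\varepsilon_0^2\ge2$. Consequently $\mathbb Eq_h'\lesssim\rho^{2(H-h)}$ for $h<H$. By Jensen's inequality,

$$\mathbb EQ'\lesssim\sum_{h<H}\varepsilon_h\rho^{4(H-h)/3}+\sum_{h\ge H}\varepsilon_h\lesssim\varepsilon_H\lesssim r. \tag{3}$$

**Step 3: Failures of optimism are small.** Let $E_h=\{Z_{<h}\le\varepsilon_h\}$. These events decrease with $h$. If $v_h^*$ is created, it is known at that moment whether $E_h$ holds.

On $E_h$, Step 1 shows that all nodes of depth $h$ created no later than $v_h^*$ are regular. Hence $k_{v_h^*}\le N_h'$. Lemma 5 and (2) then give

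$$\mathbb EZ'\le3\Gamma^3\sum_h\varepsilon_h\mathbb Eq_h'\lesssim r,\qquad\text{where }Z'=\sum_hZ_h\mathbf 1_{E_h}.$$

If $h_0$ is the first depth at which $E_h$ fails, then $\varepsilon_{h_0}<Z_{<h_0}=Z'$. So $\sum_h\varepsilon_h\mathbf 1_{E_h^c}\le Z'/(1-\rho)$. Using Lemma 5 again,

$$\mathbb E(Z-Z')\le3\Gamma^3\sum_h\varepsilon_h\mathbb P(E_h^c)\lesssim\mathbb EZ'.$$

Finally, Step 1 shows that $N_h=N_h'$ whenever $\varepsilon_h\ge Z$. Therefore $Q\le Q'+Z/(1-\rho)$. With (3), we obtain

$$\mathbb EZ\lesssim r,\qquad\mathbb EQ\lesssim r. \tag{4}$$

**Step 4: Summing the gaps.** Let $T_v$ be the number of pulls made for $v$. Summing over the created nodes of depth $h$ and using (2),

$$\sum_v\Lambda_v\le\tfrac32(2n)^{1/3}(N_hm_h)^{2/3}\le3nq_h^{2/3}.$$

Also $T_v<2L_v\le8\Lambda_v+4m_{h+1}$ and $\sum_vT_v\le n$. So at this depth $\sum_vT_v\le28nq_h^{2/3}$. Summing over all depths,

$$\sum_v\varepsilon_h(T_v+\Lambda_v)\le31nQ. \tag{5}$$

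Suppose $v$ has started at least two runs, and let $\ell$ be the length of the last but one. Then $T_v\le4\ell$, and the index computed after that run was at least $f_{\sup}-Z$. Moreover $D_{v,\ell}\le\varepsilon_h(2\ell+\Lambda_v)+\Gamma m_hW_v^+$. Substituting in (1) gives

$$T_v\Delta_v\le T_v(Z+5\varepsilon_h)+8\varepsilon_h\Lambda_v+4\Gamma m_hW_v^+.$$

This also holds if $T_v\le1$, because $\varepsilon_h\Lambda_v\ge\varepsilon_hm_h\ge1$. Lemma 5, (2), (4) and (5) now yield

$$\mathbb E\sum_vT_v\Delta_v\lesssim nr.$$

**Step 5: From gaps to rewards.** The regret is $\sum_vT_v\Delta_v$ minus the sum of all deviations $Y_t-f(X_t)$. The actual length of a run, including a truncated one, is known at its start. So a run of nominal length $\ell$ has conditional expected deviation at most $b(\ell)$ in absolute value.

For $\ell\ge\Gamma m_h$, concavity gives $b(\ell)\le\varepsilon_h\ell$. For smaller $\ell$ we have $b(\ell)\le\sqrt\ell\,\sigma_b(\Gamma m_h)\le\varepsilon_h\sqrt{\ell\,\Gamma m_h}$. The nominal lengths of the runs of $v$ sum to at most $2T_v$. These bounds therefore total at most $\varepsilon_h(2T_v+3\Gamma m_h)$ for node $v$.

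By (2), (4) and (5), their expected sum over all nodes is $\lesssim nr$. This proves Theorem 1. Truncating the runs at any fixed $n'\le n$ gives the same bound for $\mathbb E\mathcal R_{n'}$. $\square$

## Appendix B: Proof of Theorem 2

### B.1 A process that hides its mean

**Lemma 6.** *There is a universal constant $c_1$ such that, for every profile $b$ and every $m\in\mathbb D$, some random sequence $(\xi_t)_{t\ge1}$ satisfies:*

*(i) $|\xi_t|\le1/4$;*

*(ii) $\big|\mathbb E[\xi_{s+1}+\dots+\xi_{s+\ell}\mid\xi_1,\dots,\xi_s]\big|\le b(\ell)$ almost surely, for all $s\ge0$ and $\ell\ge1$;*

*(iii) $\mathbb E\sum_{t\le N}\xi_t\le0$ for every bounded stopping time $N$;*

*(iv) for every $\theta$, the laws of $(\xi_t)_{t\le m}$ and $(\xi_t+\theta)_{t\le m}$ are within total variation distance $c_1|\theta|/w_b(m)$.*

Property (iii) is needed because regret is measured in received rewards. Without it, a learner might profit from predicting the noise.

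*Proof.* **Step 1: Splitting the profile into scales.** Let $m=2^K$. Let $\tilde b$ interpolate $b$ linearly between $0,1,2,4,\dots,m$ and be constant after $m$. By concavity, $\tilde b\le b$ and

$$\tilde b(t)=\sum_{k=0}^K\delta_k\min(t,2^k),\qquad\delta_k\ge0,\qquad\sum_k\delta_k=b(1)\le1.$$

Put

$$a_k=2^{k/2}\delta_k,\qquad A_k=1+\sum_{j<k}a_j,\qquad S=A_{K+1},\qquad V_k=2^{-k}A_k^4/S^2.$$

Then $\sigma_b(m)=1+\sum_{j,k\le K}2^{-|j-k|/2}a_k\le6S$. Hence

$$V_{K+1}=S^2/(2m)\ge w_b(m)^2/72. \tag{6}$$

Let $k_0\in\{0,\dots,K+1\}$ be the least index such that $a_k\le A_k/6$ for all $k_0\le k\le K$. For these $k$, the ratio $V_k/V_{k+1}=2(A_k/A_{k+1})^4$ lies in $[1,2]$. Define $\gamma_k\in[0,1]$ by $1+\gamma_k^2=V_k/V_{k+1}$. Then

$$1-\gamma_k\le1-\gamma_k^2=2\big(1-(A_k/A_{k+1})^4\big)\le8a_k/A_k. \tag{7}$$

Let $\pi_k$ be the projection of $\mathbb R$ onto $[-2^{-k/2}A_k,\,2^{-k/2}A_k]$, and let $g_k=(1-\gamma_k)\pi_k$. This function is odd, and $|g_k|\le8\delta_k$ by (7).

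**Step 2: The recursion.** For $k_0\le k\le K+1$ we construct a random vector $\zeta^{(k)}\in\mathbb R^{2^{k-k_0}}$ and a linear form $\phi_k$. The law of $\zeta^{(k)}$ will be symmetric, and with $\mathbf 1$ the all-ones vector,

$$\phi_k(\mathbf 1)=1,\qquad\mathbb E\phi_k(\zeta^{(k)})^2\le V_k. \tag{8}$$

Take $\zeta^{(k_0)}=\sqrt{V_{k_0}}\,\omega$, where $\omega$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\phi_{k_0}$ be the identity. Given independent copies $\zeta',\zeta''$ of $\zeta^{(k)}$, set

$$\zeta^{(k+1)}=\big(\zeta',\ \zeta''+g_k(\phi_k(\zeta'))\mathbf 1\big),$$

$$\phi_{k+1}(x,y)=\frac{\phi_k(x)+\gamma_k\big(\phi_k(y)-(1-\gamma_k)\phi_k(x)\big)}{1+\gamma_k^2}.$$

Symmetry is preserved, and $\phi_{k+1}(\mathbf 1)=1$. With $z'=\phi_k(\zeta')$ and $z''=\phi_k(\zeta'')$,

$$(1+\gamma_k^2)\,\phi_{k+1}(\zeta^{(k+1)})=\big[z'-\gamma_k(1-\gamma_k)(z'-\pi_k(z'))\big]+\gamma_kz''.$$

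The bracket has absolute value at most $|z'|$, and $z''$ is centered and independent of it. So the second moment of $\phi_{k+1}(\zeta^{(k+1)})$ is at most $V_k/(1+\gamma_k^2)=V_{k+1}$. This proves (8).

**Step 3: Information about a shift.** The density of $\zeta^{(k)}$ is $\psi_k^2$, where $\psi_k\ge0$ is Lipschitz and compactly supported, and

$$\psi_{k+1}(x,y)=\psi_k(x)\,\psi_k\big(y-g_k(\phi_k(x))\mathbf 1\big).$$

Let $\partial$ be the derivative in the direction $\mathbf 1$, and let $J_k=\int(\partial\psi_k)^2$. Then $J_{k_0}V_{k_0}=\pi^2/4$.

Write $\tilde y=y-g_k(\phi_k(x))\mathbf 1$. Since $\phi_k(\mathbf 1)=1$, almost everywhere

$$\partial\psi_{k+1}(x,y)=\partial\psi_k(x)\,\psi_k(\tilde y)+\big(1-g_k'(\phi_k(x))\big)\,\psi_k(x)\,\partial\psi_k(\tilde y).$$

Square and integrate in $(x,\tilde y)$. The cross term vanishes because $\int\psi_k\,\partial\psi_k=0$. The factor $1-g_k'$ equals $\gamma_k$ inside the projection interval and 1 outside it. Therefore

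$$J_{k+1}=J_k\big(1+\gamma_k^2+(1-\gamma_k^2)p_k\big),\qquad p_k=\mathbb P\big(|\phi_k(\zeta^{(k)})|>2^{-k/2}A_k\big).$$

By (8) and Chebyshev's inequality, $p_k\le A_k^2/S^2$. With (7), this gives

$$J_{k+1}V_{k+1}\le J_kV_k\exp(8a_kA_k/S^2).$$

Since $2a_kA_k\le A_{k+1}^2-A_k^2$, the exponents sum to at most 4. Thus $J_{K+1}V_{K+1}\le e^4\pi^2/4$.

By Cauchy–Schwarz and (6), the total variation distance between $\zeta^{(K+1)}$ and $\zeta^{(K+1)}+\theta\mathbf 1$ is at most

$$\|\psi_{K+1}-\psi_{K+1}(\cdot-\theta\mathbf 1)\|_2\le|\theta|\sqrt{J_{K+1}}\le100\,|\theta|/w_b(m). \tag{9}$$

**Step 4: Dependence in time.** Hold each coordinate of $\zeta^{(K+1)}$ for $2^{k_0}$ steps, which gives $2m$ values. Concatenate independent copies to obtain a sequence $(\zeta_t)$. Unrolling the recursion,

$$\zeta_t=B_t+\sum_{k=k_0}^KG_{k,t}.$$

Here $B_t$ is the current copy of $\zeta^{(k_0)}$. On each dyadic block of length $2^{k+1}$, $G_{k,t}$ is zero on the first half. On the second half it equals $g_k(\phi_k(\zeta'))$, where $\zeta'$ is built from the $B$-variables of the first half. All these sequences are adapted to the filtration of $(B_t)$, which we use in this step.

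Call an adapted sequence a *$k$-layer* if it is bounded by $8\delta_k$ and each term is centered given the history before its dyadic block of length $2^{k+1}$. By symmetry and independence, $(G_{k,t})_t$ is a $k$-layer.

If $k_0\ge1$, minimality of $k_0$ gives $A_{k_0}<7a_{k_0-1}$. Then $|B_t|\le2^{-k_0/2}A_{k_0}\le8\delta_{k_0-1}$, so $(B_t)$ is a $(k_0-1)$-layer. If $k_0=0$, the $B_t$ are i.i.d., centered and bounded by 1. They then contribute nothing to the two expectations below. In either case $|\zeta_t|\le9$.

Consider a $k$-layer given the history at time $s$. Only the terms in the block containing $s$ can have nonzero conditional mean. The next $\ell$ terms thus have conditional expected sum at most $8\delta_k\min(\ell,2^{k+1})$ in absolute value. Summing over layers,

$$\Big|\mathbb E\Big[\sum_{t=s+1}^{s+\ell}\zeta_t\,\Big|\,B_1,\dots,B_s\Big]\Big|\le16\,\tilde b(\ell). \tag{10}$$

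Now stop a $k$-layer at a bounded stopping time $N$. Its sum consists of three parts:

- the terms up to $N$ in the first block;
- the full sums of all later blocks that were entered;
- minus the terms after $N$ in the last block entered, if that block is not the first.

The second part has mean zero, since it is known before a block begins whether it is entered. Each of the other two is at most $8\delta_k\min(N,2^{k+1})$ in absolute value. Summing over layers,

$$\mathbb E\sum_{t\le N}\zeta_t\le32\,\mathbb E\tilde b(N). \tag{11}$$

Finally, define

$$\xi_t=\frac{\zeta_t-32\big(\tilde b(t)-\tilde b(t-1)\big)}{164}.$$

Property (i) follows from $9+32=164/4$. Property (ii) follows from (10), the tower property and $\tilde b(s+\ell)-\tilde b(s)\le\tilde b(\ell)$. Property (iii) is (11). Property (iv) follows from (9), with $c_1=16400$. $\square$

### B.2 The bandit instances

We place the process of Lemma 6 in the usual family of instances with one slightly raised cell. Write $r=r_n(b,d)$ and $\alpha=\min(\nu/2,1/4)$.

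**Geometry.** Let $M_h=\min\{2^h,\lceil2\rho^{-dh}\rceil\}$. Since $\rho^{-d}\le2$, we have

$$M_h\le M_{h+1}\le2M_h,\qquad\rho^{-dh}\le M_h\le3\rho^{-dh}.$$

So there is a rooted subtree $\mathcal S$ with $M_h$ nodes at depth $h$, in which every node has a child. Let $j(x)\in\{0,1,\dots,\infty\}$ be the supremum of the depths of the cells of $\mathcal S$ that contain $x$.

Let $H\ge1$ be the least integer with $\rho^H<r$. Then $\rho^H\ge\rho r/2$. Denote the $M=M_H\ge2$ cells of $\mathcal S$ at depth $H$ by $\mathcal P_1,\dots,\mathcal P_M$. Set

$$\theta=r\min\Big\{\frac{\alpha\rho}2,\frac1{24c_1}\Big\}\le\alpha\rho^H,$$

$$f_0(x)=\tfrac12-\alpha\rho^{j(x)},\qquad f_i=f_0+\theta\mathbf 1_{\mathcal P_i}\quad(1\le i\le M).$$

These functions take values in $[1/4,3/4]$. For $i\ge1$, the supremum of $f_i$ is $1/2+\theta$, and the gap of $x$ is $\alpha\rho^{j(x)}+\theta\mathbf 1\{x\notin\mathcal P_i\}$.

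Along an infinite path of $\mathcal S$ through $\mathcal P_i$, gaps in the cell of depth $h$ are at most $2\alpha\rho^h\le\nu\rho^h$. This is Assumption 2(a). Let $p_0$ be the least integer with $\nu\rho^{p_0}\le\alpha$. A gap of at most $\nu\rho^h$ forces $j(x)\ge h-p_0$. This gives Assumption 2(b) with $C_0=3\cdot2^{p_0}$.

**Rewards.** Let $m'$ be the largest element of $\mathbb D$ not exceeding $\max(1,n/M)$. If $n<M$, then $w_b(m')\ge1\ge r/2$. If $n\ge M$ and $d>0$, then $(m'/n)^{1/d}\le\rho^H<r$, so the definition of $r$ forces $w_b(m')\ge r$. The latter inequality is immediate if $d=0$. Thus $m=4m'$ satisfies

$$m>2n/M,\qquad w_b(m)\ge w_b(m')/2\ge r/4 .$$

Attach to each of $\mathcal P_1,\dots,\mathcal P_M$ an independent copy of the sequence of Lemma 6 for this $m$. In environment $i\in\{0,\dots,M\}$, pulling $x$ in one of these cells returns $f_i(x)$ plus the next unread term of that cell's sequence. Any other arm returns $f_i(x)$.

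By (i), rewards lie in $[0,1]$. Given the history, the unread terms of a sequence have their conditional law given the terms already read. So (ii) gives Assumption 1.

**Regret.** Let $N_i$ be the number of pulls in $\mathcal P_i$. Given the learner's randomization and the other sequences, $N_i$ is a bounded stopping time for the $i$-th sequence. By (iii), the total noise has nonpositive expectation in every environment. Hence, for $i\ge1$,

$$\mathbb E_i\mathcal R_n\ge\theta\,\mathbb E_i(n-N_i).$$

Choose $i$ with $\mathbb E_0N_i\le n/M$. The event $F=\{N_i\le3n/(2M)\}$ has $\mathbb P_0(F)\ge1/3$ by Markov's inequality.

Environment $i$ is environment 0 with the $i$-th sequence shifted by $\theta$. The event $F$ depends on that sequence only through its first $m$ terms. By (iv),

$$\mathbb P_i(F)\ge\frac13-\frac{c_1\theta}{w_b(m)}\ge\frac16 .$$

On $F$ we have $n-N_i\ge n/4$. Therefore $\mathbb E_i\mathcal R_n\ge n\theta/24$, which proves Theorem 2. $\square$

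## Appendix C: Proof of Corollary 3

Since $b$ is concave and nondecreasing, statement 1 is equivalent to $\sigma_\infty:=\sup_m\sigma_b(m)<\infty$.

*1 implies 3.* Choose $\Gamma\in\mathbb D$ with $\Gamma\ge\sigma_\infty^2$. Then $w_b(\Gamma m)\le m^{-1/2}=w_0(m)$, so Theorem 1 applies with $b_0=0$. Taking the largest $m\in\mathbb D$ with $m\le n^{2/(d+2)}$ shows that $r_n(0,d)\le\sqrt2\,n^{-1/(d+2)}$.

*3 implies 2.* This is immediate.

*2 implies 1.* By Theorem 2, $r_n:=r_n(b,d)=O(n^{-1/(d+2)})$. Let $m(n)$ attain the minimum defining $r_n$. Then $r_n^d\ge m(n)/n$ and $r_n^2\ge\sigma_b(m(n))^2/m(n)$. Multiplying,

$$\sigma_b(m(n))^2\le n\,r_n^{d+2}=O(1).$$

Also $m(n)\ge r_n^{-2}\to\infty$. Since $\sigma_b$ is nondecreasing, $\sigma_\infty<\infty$. $\square$
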